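\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{First Order Methods take $\exp(\Theta(k/\epsilon^2))$ Queries to Find
Min-Max Stationary Points against a $k$-Dimensional Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial learning leads to min-max problems that are neither convex nor
concave. We determine the dimension-free oracle complexity of finding an
$\epsilon$-stationary point of such a problem, up to an absolute constant in
the exponent. The minimizer is unconstrained and has arbitrarily many
variables, and the maximizer plays in the unit ball of $\R^k$. For every
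$k\ge2$ and every $\epsilon$ below an absolute constant, the complexity is
$\exp(\Theta(k/\epsilon^2))$. The upper bound is deterministic, and the lower
bound holds for all randomized algorithms. For the lower bound we build a
family of functions with exponentially many separated wells, each carrying a
hidden label, and show that any stationary point identifies a well that is
hard to find.
\end{abstract}

\section{Introduction}
Adversarial training and generative adversarial networks pose problems
$\min_x\max_y f(x,y)$ in which $f$ is smooth but has no convexity or concavity.
The modest goal for such problems is a point at which neither player can
improve to first order. For minimization alone, the cost of this goal is
$\Theta(\epsilon^{-2})$ gradient queries when the dimension is unrestricted
\cite{CDHS}. It remains polynomial when $f$ is concave in $y$ \cite{OLR}. We ask
for the corresponding rate when concavity is dropped.

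Daskalakis, Skoulakis and Zampetakis \cite{DSZ} proved hardness under
constraints that couple the players. For independent constraints,
PPAD-hardness \cite{BC} and a query lower bound \cite{BCCH} came only in 2026.
The latter has the form $2^{d^{\Omega(1)}}$, where both players have $d$
variables and $\epsilon$ is inversely polynomial in $d$. It does not determine
the rate. It also does not separate the roles of the accuracy and the two
dimensions. This distinction matters because a model often has far more
parameters than its adversary.

Our construction resembles the approach of Kesari and Honorio \cite{KH} to global
minimization. They place exponentially many clipped wells at separated sites,
attach hidden information to each site, and argue that optimization is at least
as hard as identification. Stationarity adds an obstacle: the bottoms of the
wells and the ridges between them are themselves candidate solutions. All of
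these must be removed, except in the hidden well. For a sharp rate, each factor
$2^{\Omega(k)}$ in the number of wells may use only $O(\epsilon^2)$ of the range
of the function.

We give a construction with these properties, and a matching algorithm.
Theorem~\ref{thm:main} shows that the logarithm of the query complexity is of
order $k/\epsilon^2$, uniformly in $k\ge2$ and small $\epsilon$. Thus the
exponent is the dimension of the adversary times the iteration count of
gradient descent.

\section{Preliminaries}
This section fixes the model and describes the hard functions informally.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of the
relevant space, and $\Pi$ for projection onto $B$. The letters $c,C$ denote
positive absolute constants that may change from line to line. Let
$S(t)=3t^2-2t^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right.
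Then $0\le S'\le\min(3/2,6\sqrt S)$. We use the following fact. If
$\bar\varphi\in B$ and $\omega\ge0$, then
\begin{equation}\label{eq:proj}
|(z-\Pi z)+\omega(z-\bar\varphi)|\le\rho
\quad\Longrightarrow\quad \omega|z-\bar\varphi|\le\rho ,
\end{equation}
because $\ip{z-\Pi z}{z-\bar\varphi}\ge0$.

\subsection{First order oracles}
\begin{definition}
The class $\mathcal F_{d,k}$ consists of the functions $f:\R^d\times B\to\R$,
with $B\subset\R^k$, whose gradient is $1$-Lipschitz and which satisfy
$\max_{y\in B}f(0,y)-\inf f\le1$. A query at $(x,y)$ returns $f(x,y)$ and
$\nabla f(x,y)$.
\end{definition}
Algorithms may be adaptive and randomized, and computation is free.

\subsection{Min-max optimization in the oracle model}
\begin{definition}
A point $(x,y)$ is \emph{$\epsilon$-stationary} if
$|\nabla_xf(x,y)|\le\epsilon$ and
$\ip{\nabla_yf(x,y)}{\hat y-y}\le\epsilon$ for all $\hat y\in B$.
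\end{definition}
Let $\mathcal Q_d(k,\epsilon)$ be the least number of queries with which some
algorithm outputs such a point with probability at least $2/3$ for every
$f\in\mathcal F_{d,k}$. The dimension-free complexity is
$\mathcal Q(k,\epsilon)=\sup_d\mathcal Q_d(k,\epsilon)$.

\subsection{The functions of interest}
We work in units in which the smoothness and the tolerance are constants and
the gap is of order $n\asymp\epsilon^{-2}$. One variable of the minimizer is a
clock $\sigma$, and the function is periodic in it. Nevertheless
$\partial_\sigma f$ is negative wherever all the other variables are at
equilibrium, unless that point identifies a hidden target.

During one period, an address $b\in\R^k$ is written into registers at doubling
resolutions. At the end, $2^{\Omega(kn)}$ addresses have wells at mutual
distance $\Omega(\sqrt n)$. Each well carries a hidden vector that pushes the
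maximizer. A well in which the maximizer is being pushed contains no
equilibrium, so it can be raised unnoticed. This rise pays for the descent of
the clock. The registers could also settle on a mixture of addresses. A further
variable, the head $\tau$, prevents this by retreating and releasing the
registers.

\section{Problem Formulation}
We first construct the subclass. We then show that a stationary point
identifies a target, that a query reveals little, and that targets are hard to
find.

\subsection{Constructing the hard subclass}
Let $n\ge16$. We choose absolute constants
\[
1\gg\nu\gg r_0\gg\delta\gg\alpha_1\gg\alpha_2\gg\eta\gg\rho>0
\]
in this order, each sufficiently small in terms of the earlier ones. The generic
constants $c,C$ do not depend on these choices. Put $\gamma=1/72$ and $M=23$.
There are $2n+3$ \emph{levels}, with frequencies $\nu_j=\nu2^{\min(j,n)}$. The
levels $n<j\le2n$ are called \emph{deep}. An \emph{address} is a point
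$b\in3nB\subset\R^k$. We write $\bar b=\nu_nb$ and $N=\nu_nn$.

\begin{definition}
A \emph{field} is a $C_0$-Lipschitz map $H:\R^k\to B$ such that
$\ip{H(p)}{p}\le0$ whenever $|p|\ge N$. Here $C_0$ is the absolute constant of
Lemma~\ref{lem:field}. A \emph{target} is a point $p$ with $|H(p)|<1$.
\end{definition}
The subclass is parametrized by $H$. Everything else is known to the algorithm.

\begin{lemma}\label{lem:features}
There are $D\le\mathrm{poly}(k,n)$, an absolute constant $c_\varphi>0$, and a
smooth map $\varphi$ from $\R^k$ to the unit sphere of $\R^D$ such that, for
unit vectors $e$ and $p,p'\in3NB$,
\[
c\le|\partial_e\varphi|\le C,\qquad|\partial_e^2\varphi|\le C,\qquad
|\varphi(p)-\varphi(p')|\ge c_\varphi\min(1,|p-p'|).
\]
\end{lemma}
The proof is in Appendix~\ref{app:features}. Write
$\varphi_j(b)=\varphi(\nu_jb)$.

\paragraph{Variables and wells.}
The minimizer controls $x=(\sigma,\tau,m,z_1,\dots,z_{2n+3})$, where
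$\sigma,\tau\in\R$, $m\in\R^k$ and $z_j\in\R^D$. For $y\in5\sqrt nB$ and an
address $b$, put
\[
v=y/\sqrt n,\qquad u=v-b/n .
\]
Let $\ell$ be a fixed smooth, radial, radially nondecreasing function that
equals $|z|^2/2$ for $|z|\le3$ and is constant for $|z|\ge4$. Let
$a_j(t)=S((t-j)/2)$. Define $h$ by $h=0$ on $[0,\infty)$ and
$h'(\tau)=-\delta\min\{1,-\tau,(4n+2+\tau)_+\}$ for $\tau\le0$. The energy of the
address $b$ at depth $s$ is
\[
E_b(s)=h(\tau)+\sum_ja_j(s+\tau)\,\ell\bigl(z_j-\varphi_j(b)\bigr)\ \ge0 .
\]
Set $s^*=2n+2$ and $E_b^*=E_b(s^*)$. For $i=1,2$, the cutoff
$\kappa_b^i=S(2-E_b^*/(\alpha_in))$ equals $1$ when $E_b^*\le\alpha_in$ and $0$
when $E_b^*\ge2\alpha_in$. Finally let
\[
\beta(u)=3\gamma S(1-2|u|),\qquad W(v)=\tfrac1{16}|v|^2+200\dist(v,2B)^2 .
\]
The bump $\beta$ vanishes for $|u|\ge1/2$ and has $|\nabla\beta|\le1/8$. The
function $W$ is $\frac18$-strongly convex.

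\paragraph{One period.}
The clock passes through the six functions
\begin{align*}
\Psi_0&=-\eta nM|u|^2,&
\Psi_3&=\eta n\bigl(\kappa_b^1\ip{H(\bar b)}{u}-\gamma\bigr)+E_b^*,\\
\Psi_1&=\eta nM|u|^2+E_b(0),&
\Psi_4&=\Psi_3+\eta n\kappa_b^2\beta(u),\\
\Psi_2&=\eta nM|u|^2+E_b^*,&
\Psi_5&=\Psi_0+\eta n\gamma .
\end{align*}
\emph{Phase} $i\in\{0,\dots,4\}$ consists of the times $\sigma=(i+\theta)n$ with
$\theta\in[0,1]$. With $\lambda=S(\theta)$, put
\[
Q_b=(1-\lambda)\Psi_i+\lambda\Psi_{i+1}\quad(i\ne1),\qquad
Q_b=\eta nM|u|^2+E_b(\lambda s^*)\quad(i=1),
\]
and
\begin{multline}\label{eq:Fb}
F_b=Q_b-\frac{\eta\gamma\sigma}5+\eta n\bigl(W(b/n)-W(v)\bigr)\\
+\tfrac12|m-b|^2+\tfrac12\dist(\tau,[-4n,0])^2+\tfrac12\sum_j\dist(z_j,B)^2 .
\end{multline}
Since $\Psi_5=\Psi_0+\eta n\gamma$ and $S'(0)=S'(1)=0$, the function $F_b$
extends to a $C^1$ function on $\mathcal C=\R^d\times5\sqrt nB$ with period $5n$
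in $\sigma$. Here $d=2+k+(2n+3)D$.

\paragraph{The hard function.}
We take the lowest well and smooth the result by the sup-convolution of Lasry
and Lions \cite{LL}. For a sufficiently large absolute constant $\Lambda$,
chosen last, and $w=(x,y)\in\R^d\times4\sqrt nB$, define
\begin{equation}\label{eq:f}
f_H(w)=\max_{w'\in\mathcal C}\Bigl\{\min_{b\in3nB}F_b(w')
-\frac\Lambda2|w'-w|^2\Bigr\}.
\end{equation}
A measure is \emph{active at $w'$} if it is a finitely supported probability
measure on the minimizers of $b\mapsto F_b(w')$.

\begin{lemma}\label{lem:envelope}
The maximizer $w'=(x',y')$ in \eqref{eq:f} is unique and satisfies
$|y'-y|\le\sqrt n/2$. It is characterized by the existence of a measure $\mu$,
active at $w'$, such that
\begin{equation}\label{eq:grad}
\Lambda(w'-w)=\int\nabla F_b(w')\,d\mu(b).
\end{equation}
This vector is $\nabla f_H(w)$. The gradient of $f_H$ is $3\Lambda$-Lipschitz,
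and $\max_yf_H(0,y)-\inf f_H=O(n)$.
\end{lemma}
The proof is in Appendix~\ref{app:envelope}.

\subsection{Stationarity implies identification}
Call $(w',\mu)$ \emph{balanced} if $\mu$ is active at $w'$ and each of the
$\tau$, $m$, $z_j$ and $y$ components of $\int\nabla F_b(w')\,d\mu$ has norm at
most $\rho$. The first lemma shows that the registers exert on the head either a
negligible force or one that $h$ cannot balance.

\begin{lemma}\label{lem:pure}
Let $(w',\mu)$ be balanced in phase $1$. In the coordinates of $w'$, let
$t=\lambda s^*+\tau$ and
\[
\Phi=\sum_ja_j'(t)\int\ell\bigl(z_j-\varphi_j(b)\bigr)\,d\mu(b)\ \ge0 .
\]
If $t\le2n+3$ and $\Phi\le2\delta$, then $\mu$ is a point mass and
$\Phi\le C\sqrt\rho$.
\end{lemma}
The proof is in Appendix~\ref{app:pure}. Next we read an address off a point.
Let $A(w)$ be the set of $p\in3NB$ such that the registers of $w$ satisfy
$|z_j-\varphi(p)|\le c_\varphi/3$ for more than half of the deep levels. This
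set does not depend on $H$.

\begin{lemma}\label{lem:read}
(a) If $E_b^*\le\alpha n$ at some point, where $\alpha\le2\alpha_1$, then more
than half of the deep levels have $a_j(s^*+\tau)=1$ and
$|z_j-\varphi(\bar b)|\le3\sqrt\alpha$ at that point.

(b) The set $A(w)$ has diameter at most $1$. If $w'$ is the maximizer for $w$
and $E_b^*(w')\le2\alpha_1n$, then $\bar b\in A(w)$.
\end{lemma}
\begin{proof}
(a) We have $\delta(\min(-\tau,4n)-1)\le h(\tau)\le\alpha n\le\delta n/16$, so
$\tau\ge-n/8$. Hence all but at most $3n/16$ deep levels have weight $1$. Fewer
than $n/4$ of those can have $\ell(z_j-\varphi(\bar b))>4\alpha$.

(b) Any $p,p'\in A(w)$ share a level, so
$|\varphi(p)-\varphi(p')|<c_\varphi$ and $|p-p'|<1$. In every phase
$|\nabla_{z_j}F_b|\le C$ when $|z_j|\le2$. By \eqref{eq:grad}, the registers
supplied by (a) at $w'$ therefore differ from those of $w$ by at most
$C/\Lambda$. Finally $3\sqrt{2\alpha_1}+C/\Lambda\le c_\varphi/3$.
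\end{proof}

\begin{lemma}\label{lem:identify}
Suppose that $|\nabla_xf_H(w)|\le\rho$ and
$\ip{\nabla_yf_H(w)}{\hat y-y}\le\rho\sqrt n/2$ for all $\hat y\in4\sqrt nB$.
Then $A(w)$ contains a target.
\end{lemma}
\begin{proof}
Take $w',\mu$ from Lemma~\ref{lem:envelope}, and let $g=\nabla_yf_H(w)$. The
choice $\hat y=0$ gives
$\ip g{y'}=\ip gy+|g|^2/\Lambda\ge-\rho\sqrt n/2$. On $\mathcal C$ we have
$|u|\le8$, so $|\nabla_yQ_b|\le370\,\eta\sqrt n$. The radial derivative of $W$ is
at least $400$ when $|v|\ge3$. Thus $|y'|\ge3\sqrt n$ would imply
$\ip g{y'}\le-\eta n$, which is impossible. Hence $|y'|<3\sqrt n$ and
$|y|\le3.5\sqrt n$. Moving $y$ a distance $\sqrt n/2$ along $g$ now shows that
$|g|\le\rho$. So $(w',\mu)$ is balanced.

From now on all coordinates are those of $w'$, and $|v|<3$. Suppose that $A(w)$
contains no target. We prove that
\begin{equation}\label{eq:cost}
\int\partial_\sigma Q_b\,d\mu\le C\sqrt\rho+C\rho^2/\eta .
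\end{equation}
Since $\rho\ll\eta$, equations \eqref{eq:Fb} and \eqref{eq:grad} then give
$\partial_\sigma f_H(w)<-\rho$, a contradiction.

\emph{Phase 0.} If $\tau>0$, then $\partial_\tau F_b\ge\tau$ for every $b$. So
$\tau<1$, all weights $a_j(\tau)$ vanish, and $E_b(0)=h(\tau)$. For $\tau\le0$ the
two remaining terms of $\partial_\tau F_b$ are both nonpositive. It follows that
$\tau\ge-4n-1$ and $\lambda|h'(\tau)|\le\rho$. On this range $h\le5n|h'|$, so
\[
S'(\theta)h(\tau)/n\le30\sqrt\lambda\,|h'(\tau)|\le30\sqrt\rho .
\]
Put $M'=(2\lambda-1)M$. As a function of $b$, $F_b$ equals
$\frac12|m-b|^2+\eta n(M'|u|^2+W(b/n))$ plus a constant. This is strictly convex,
so $\mu$ is a point mass at some $b$, and $|m-b|\le\rho$. The direction $u$ is
feasible at $b$ because $|v|<3$. Optimality of $b$ and balance in $y$ give
\[
\ip{\nabla W(b/n)-2M'u}{u}\ge-\rho|u|/\eta,\qquad
|2M'u-\nabla W(v)|\le\rho/\eta .
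\]
Strong convexity of $W$ yields $|u|\le16\rho/\eta$. Since
$\partial_\sigma Q_b=S'(\theta)(2\eta M|u|^2+h(\tau)/n)$, we obtain
\eqref{eq:cost}.

\emph{Phase 1.} Again $\tau<1$, so $t\le2n+3$. If $\tau<-4n$, then $t<0$ and
$\Phi=0$. Otherwise balance in $\tau$ gives $\Phi\le|h'(\tau)|+\rho\le2\delta$.
By Lemma~\ref{lem:pure},
$\int\partial_\sigma Q_b\,d\mu=\Phi\,S'(\theta)s^*/n\le C\sqrt\rho$.

\emph{Phases 2 and 4.} The choice of $M$ and $\gamma$ ensures that
$M|u|^2-\frac98|u|+\gamma\ge0$. In particular $\Psi_3\le\Psi_2$. If
$\kappa_b^2<1$, then $E_b^*>\alpha_2n\ge\eta n\beta(u)$. So in all cases
$E_b^*+\eta n\kappa_b^2\beta(u)\ge\eta n\beta(u)\ge\eta n(3\gamma-|u|/8)$, and
\[
\Psi_4-\Psi_5\ge\eta n\bigl(M|u|^2-\tfrac98|u|+\gamma\bigr)\ge0 .
\]
Thus $\partial_\sigma Q_b\le0$ for every $b$ in both phases.

\emph{Phase 3.} Here $\partial_\sigma Q_b=\eta S'(\theta)\kappa_b^2\beta(u)$. We
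show that it vanishes on the support of $\mu$. Otherwise some $b_0$ in the
support has $E_{b_0}^*<2\alpha_2n$ and $|v-b_0/n|<1/2$. By
Lemma~\ref{lem:read}, $\bar b_0\in A(w)$, so $|H(\bar b_0)|=1$. The same lemma
gives a deep level $j$ of weight $1$ with
$|z_j-\varphi(\bar b_0)|\le5\sqrt{\alpha_2}$. At this level, for every $b$,
\[
\nabla_{z_j}F_b=(z_j-\Pi z_j)+\omega_b\bigl(z_j-\varphi(\bar b)\bigr),\qquad
|\omega_b-1|\le C\eta/\alpha_2\le1/2 ,
\]
where $\omega_b-1$ comes from differentiating the cutoffs. Let $\bar\varphi$ be
the mean of $\varphi(\bar b)$ under the probability measure proportional to
$\omega_b\,d\mu$. By \eqref{eq:proj}, $|z_j-\bar\varphi|\le2\rho$. As $\varphi$
has unit norm,
\[
\int|\varphi(\bar b)-\varphi(\bar b_0)|^2d\mu
\le6\ip{\varphi(\bar b_0)-\bar\varphi}{\varphi(\bar b_0)}\le C\sqrt{\alpha_2}.
\]
Thus $|\bar b-\bar b_0|\le C\alpha_2^{1/4}$ outside a set of $\mu$-mass $1/100$.
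For such $b$ we have $E_b^*\le E_{b_0}^*+Cn\alpha_2^{1/4}\le\alpha_1n$, so
$\kappa_b^1=1$. Also $|H(\bar b)-H(\bar b_0)|\le1/100$. Therefore
\[
\frac{|g|}{\eta\sqrt n}
=\Bigl|\int\bigl(\kappa_b^1H(\bar b)+\lambda\kappa_b^2\nabla\beta(u)\bigr)d\mu
-\nabla W(v)\Bigr|
\ge|H(\bar b_0)-\nabla W(v)|-\frac3{100}-\frac18 .
\]
If $|v|\le2$, then $|\nabla W(v)|\le1/4$. If $|v|>2$, then $|\bar b_0|\ge N$, so
$\ip{H(\bar b_0)}{b_0}\le0$ and $\ip{H(\bar b_0)}{v/|v|}\le1/4$, while
$\nabla W(v)$ is a positive multiple of $v$. In both cases
$|H(\bar b_0)-\nabla W(v)|\ge3/4$. Hence $|g|\ge\eta\sqrt n/2>\rho$, a
contradiction. This proves \eqref{eq:cost} in every phase.
\end{proof}

\subsection{Oracle answers and field queries}
A \emph{field query} names a closed ball of radius $1$ in $\R^k$ and receives the
restriction of $H$ to it.

\begin{lemma}\label{lem:local}
The pair $(f_H(w),\nabla f_H(w))$ is determined by the restriction of $H$ to
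$A(w)$. It can therefore be obtained with one field query.
\end{lemma}
\begin{proof}
Let the field $\tilde H$ agree with $H$ on $A(w)$, and let $w',\mu$ satisfy
\eqref{eq:grad} for $H$. If $\bar b\in A(w)$, the two versions of $F_b$ are
identical. Otherwise $E_b^*(w')>2\alpha_1n$ by Lemma~\ref{lem:read}, so
$\kappa_b^1$ vanishes near $w'$ and the two versions agree there. Thus $\mu$ is
active and \eqref{eq:grad} holds for $\tilde H$ as well. By
Lemma~\ref{lem:envelope}, the maximizer, the value and the gradient are
unchanged.
\end{proof}

\subsection{Lower bounds on field queries}
For $k\le5$ we use the planar case of a theorem of Chen and Teng
\cite[Theorem 2.2]{CT}. Let $G$ be a square grid of side $K$ in $\mathbb Z^2$.
Consider maps $\zeta:G\to\{0,\pm e_1,\pm e_2\}$ such that $p+\zeta(p)\in G$ for
all $p$, and $\|\zeta(p)-\zeta(p')\|_\infty\le1$ whenever
$\|p-p'\|_\infty\le1$. Every such map has a zero, and any randomized algorithm
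needs $\Omega(K)$ expected queries to find one in the worst case.

For larger $k$ we need constants that do not depend on $k$, so we give a proof.
It uses the tube of Hirsch, Papadimitriou and Vavasis \cite{HPV}, laid along a
code as in Rubinstein \cite{Rub}.

\begin{lemma}\label{lem:field}
There are absolute constants $C_0,N_0,c$ with the following property. Let $k\ge2$
and $N\ge N_0$. Suppose that, for every field, an algorithm queries a ball
containing a target with probability at least $2/3$. Then it makes at least
$N^{ck}$ field queries in the worst case.
\end{lemma}
\begin{proof}
We construct $C$-Lipschitz maps $\xi$ that equal $-p/|p|$ for $|p|\ge N$ and
satisfy $|\xi|\ge c_1$ away from a hidden set, with $c_1$ absolute. Then
$H=\Pi(\xi/c_1)$ is a field whose targets lie in that set.

\emph{Case $2\le k\le5$.} Take $G=\mathbb Z^2\cap[-N/5,N/5]^2$. Let $\xi_0(p)$ be
the bilinear interpolation of $\zeta$ at the projection of $(p_1,p_2)$ onto the
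convex hull of $G$, padded with zeros. No cell contains opposite labels, so
$\|\xi_0\|_1=1$ unless the cell has a zero of $\zeta$ as a corner. Put
$\xi=(1-\vartheta)\xi_0-\vartheta p/|p|$, where $\vartheta=S(2|p|/N-1)$. If
$\vartheta>0$, the largest coordinate of $p$ has $|p_i|\ge|p|/\sqrt5\ge N/5$, so
$\xi_{0,i}p_i\le0$. Away from the cells just mentioned,
\[
|\xi|\ge\max\{\vartheta/\sqrt5,\ (1-\vartheta)/\sqrt2-\vartheta\}\ge c_1 .
\]
A field query takes $O(1)$ queries to $\zeta$, and these include a zero if the
ball contains a target. Repeating the algorithm until it succeeds and applying
\cite{CT} gives the bound $\Omega(N)$.

\emph{Case $k\ge6$: the path.} Let $R=N/2$. Take three orthogonal subspaces of
dimension $l=\lfloor k/3\rfloor$. In the unit sphere of each, fix a
$(200/R)$-separated set of $P\ge(R/200)^{l-1}\ge(R/200)^{k/8}$ codewords. Such a
set is obtained by lifting a maximal separated subset of the unit ball of
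$\R^{l-1}$ to a hemisphere. Let $I=\lfloor\sqrt P\rfloor$. Draw distinct codewords
$q_1,\dots,q_I$ uniformly, with $q_i$ in subspace $i\bmod3$. Consider the polygon
\[
0,\ Rq_1,\ R(q_1+q_2),\ Rq_2,\ R(q_2+q_3),\ \dots,\ Rq_I .
\]
Consecutive edges are orthogonal. Along each edge but the first, one codeword,
its \emph{anchor}, has constant coefficient $R$. An edge is at distance at least
$100$ from every edge that does not involve its anchor. For any two
nonconsecutive edges, one has an anchor that the other does not involve. So
nonconsecutive edges are at least $100$ apart.

Round each corner by a circular arc of radius $10$, and call the resulting curve
$\Gamma$. Within distance $3$ of $\Gamma$, the nearest point $\pi(p)$ is unique.
Both $\pi$ and the forward unit tangent $T$ at $\pi(p)$ are locally
$C$-Lipschitz, because near any point $\Gamma$ is a piece of one fixed planar
curve, the rounded right angle.

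\emph{The field.} With $\vartheta=S(|p|-10)$, let
\[
V_0=T,\qquad V_1=\frac{\pi(p)-p}{|\pi(p)-p|},\qquad
V_2=-\vartheta T-(1-\vartheta)\frac p{|p|},\qquad V_3=-\frac p{|p|}.
\]
If $\dist(p,\Gamma)=i+s$ with $i\in\{0,1,2\}$ and $s\in[0,1]$, put
$\xi=(1-s)V_i+sV_{i+1}$. Farther away put $\xi=V_3$. The vectors $V_2,V_3$ are
used only where $|p|\ge1$, and $sV_1=\pi(p)-p$ in the innermost layer. So $\xi$
is $C$-Lipschitz.

Suppose that $\pi(p)$ is not the final endpoint. Then $\ip{V_0}{V_1}\ge0$. If
$|p|<11$, then $\pi(p)$ lies on the first edge, so $\ip{V_1}{V_3}\ge0$. If in
addition $\vartheta>0$, then $V_1\perp T$ and $\ip Tp>0$. So for $|p|<11$ we have
$|V_2|\ge1/\sqrt2$, and consecutive vectors $V_i$ have nonnegative inner
products. If $|p|\ge11$, then $V_2=-T\perp V_1$, and
$\ip{V_2}{V_3}=\ip Tp/|p|\ge-1/\sqrt2-C/R\ge-0.8$. In all cases $|\xi|\ge c_1$.
Every target is therefore within distance $3$ of $Rq_I$.

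\emph{The count.} A \emph{lookup} of a codeword returns $i$ and
$q_{i-2},\dots,q_{i+2}$ if the codeword is $q_i$, and ``no'' otherwise. Reveal
$q_1,q_2$ for free. A field query centred at $p$ depends only on edges within
distance $20$ of $p$ and their neighbours. For the anchor $q$ of such an edge,
$Rq$ is within $20$ of the projection of $p$ onto the subspace of $q$. There is at
most one such codeword in each subspace. So three lookups answer the query, and
$q_I$ is among them if the ball contains a target.

Before lookup number $e$, reveal $q_1,\dots,q_{2e}$. Call the lookup a
\emph{surprise} if it names some $q_i$ with $i>2e$. Until a surprise occurs, the
answers reveal nothing beyond the next prefix and the absence of some codewords.
The unrevealed codewords remain uniform among those not excluded. So the first
surprise occurs at lookup $e$ with probability at most $I/(P-3e)$. Naming $q_I$
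within $I/4$ lookups requires a surprise, and has probability less than $1/3$.
At least $I/12\ge N^{ck}$ field queries are therefore needed.
\end{proof}

\section{Main Theorem and Proof}
We now combine the lemmas and give the matching algorithm.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ such that, for all $k\ge2$ and
$0<\epsilon\le\epsilon_0$,
\[
\exp\bigl(ck/\epsilon^2\bigr)\ \le\ \mathcal Q(k,\epsilon)\ \le\
\exp\bigl(Ck/\epsilon^2\bigr).
\]
The lower bound holds in a dimension $d\le\mathrm{poly}(k,1/\epsilon)$. The upper
bound is attained by a deterministic algorithm.
\end{theorem}

\begin{proof}
\emph{Lower bound.} By Lemma~\ref{lem:envelope}, there is an absolute constant
$K$ such that
\[
\tilde f_H(x,y)=\frac1{Kn}f_H(4\sqrt n\,x,\,4\sqrt n\,y)
\]
belongs to $\mathcal F_{d,k}$ for every field $H$. Take
$n=\lfloor(\rho/(2K\epsilon))^2\rfloor$. If $(x,y)$ is $\epsilon$-stationary for
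$\tilde f_H$, then $w=4\sqrt n\,(x,y)$ satisfies the hypotheses of
Lemma~\ref{lem:identify}. So $A(w)$ contains a target.

By Lemma~\ref{lem:local}, each query to $\tilde f_H$ costs one field query. One
further field query covers $A(w)$ at the output. For small $\epsilon_0$ we have
$n\ge16$ and $N\ge\max(N_0,2^n)$. Lemma~\ref{lem:field} gives
$\mathcal Q_d(k,\epsilon)+1\ge2^{ckn}$.

\emph{Upper bound.} We let the maximizer move against its own interest. Put
$r(x,y)=\Pi(y+\nabla_yf(x,y))-y$. Starting from $x_0=0$ and $p_0\in B$, run
$T=\lceil32/\epsilon^2\rceil$ steps of
\[
y_t=\Pi p_t,\qquad x_{t+1}=x_t-\nabla_xf(x_t,y_t),\qquad
p_{t+1}=p_t-r(x_t,y_t).
\]
One step is a $5$-Lipschitz map of $(x_t,p_t)$. If $|p_t|\ge1$, then
$\ip{r(x_t,y_t)}{p_t}\le0$, so the segment from $p_t$ to $p_{t+1}$ avoids the
open unit ball. On the unit sphere, the map $p_0\mapsto p_T$ is therefore
homotopic to the identity within $\R^k\setminus\{0\}$. Hence it has a zero
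in $B$.

Try every start in a $(5^{-T}/2)$-net of $B$ of size at most $(1+4\cdot5^T)^k$.
One of them has $|p_T|<1$. Its whole trajectory lies in the open ball, because a
trajectory that leaves never returns. Along it $y_t=p_t$. Since
$\ip{\nabla_yf}{r}\ge|r|^2$, each step decreases $f$ by at least
$(|\nabla_xf|^2+|r|^2)/2$. The total decrease is at most $1$, so some iterate
$(x,y)$ has $|\nabla_xf|\le\epsilon/4$ and $|r|\le\epsilon/4$.

Output $(x,y^+)$, where $y^+=y+r$. By the definition of $r$,
$\ip{\nabla_yf(x,y)-r}{\hat y-y^+}\le0$ for all $\hat y\in B$. Smoothness gives
$\ip{\nabla_yf(x,y^+)}{\hat y-y^+}\le4|r|\le\epsilon$ and
$|\nabla_xf(x,y^+)|\le\epsilon/2$. The number of queries is at most
$T(1+4\cdot5^T)^k$.
\end{proof}

The restriction $k\ge2$ is necessary. For $k=1$, bisection on the sign of $p_T$
replaces the net and uses $O(\epsilon^{-4})$ queries. By scaling, for smoothness
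$L$, gap $\Delta$ and a ball of radius $\sqrt{\Delta/L}$, with the tolerance in
$y$ measured per unit radius, the exponent is of order $kL\Delta/\epsilon^2$.

\section{Discussion}

\subsection{Comparison with exponential lower bounds \cite{DSZ,BCCH}}
The closest result is Theorem 6.1 of \cite{BCCH}. It gives $2^{d^{\Omega(1)}}$
queries on $[0,1]^d\times[0,1]^d$ at an accuracy inversely polynomial in $d$.
Theorem~\ref{thm:main} determines the exponent and lets $k$ and $\epsilon$ vary
independently. At $k=2$ it gives $\exp(\Theta(\epsilon^{-2}))$. At constant
accuracy it gives $\exp(\Theta(k))$ with $d=\mathrm{poly}(k)$, which rules out
query bounds such as $(d+k)^{O(1/\epsilon)}$.

The existence of such bounds is posed as an open problem in \cite{BCCH} for
products of cubes. Our domain is $\R^d\times B$, and the proof uses an unbounded
clock. The theorem thus answers that question for an unconstrained minimizer. It
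does not formally contain the results on cubes.

\subsection{Comparison with other accuracy regimes \cite{KPSZ,OBR}}
Problems with one variable for each player are CLS-hard \cite{KPSZ}. That
hardness requires very high accuracy, since grid search is polynomial in
$1/\epsilon$ when both dimensions are fixed. Ostrovskii, Barazandeh and
Razaviyayn \cite{OBR} obtain efficient algorithms, for a different notion of
stationarity, when the maximizer's domain has small diameter. For the notion
studied here, our theorem shows that a domain of dimension two already precludes
a dimension-free polynomial rate.

\subsection{Comparison of techniques \cite{KH,BC,BCCH}}
From \cite{KH} we take the picture of
exponentially many separated wells with hidden labels. We use none of its statements. Our
wells form a continuous family, and their labels form a Brouwer field instead of
a family of coin biases. Couplings of the form $\ip{H}{y-x}$, and penalties
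$M|y-x|^2$ of both signs, appear in \cite{BC,BCCH}. Periodic hard functions appear
in \cite{HZ}. The map $\varphi$ consists of random Fourier features \cite{RR}. The
upper bound is a quantitative form of the deformation arguments of critical point
theory, and its bisection version is in the spirit of \cite{BT}. To our knowledge,
the cycle $\Psi_0,\dots,\Psi_5$ and the retreating head of Lemma~\ref{lem:pure}
are new. They are what keeps every constant independent of $k$ and $n$.

\section{Conclusion}
Finding an $\epsilon$-stationary point of a smooth min-max problem against a
$k$-dimensional adversary takes $\exp(\Theta(k/\epsilon^2))$ queries for every
$k\ge2$. We have not determined the constant in the exponent, or the least
dimension $d$ in which this rate is attained. It also remains to find the sharp
rate when the minimizer is confined to a ball, or when higher derivatives are
Lipschitz.

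\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:features}}\label{app:features}
\begin{proof}
Draw $\omega_1,\dots,\omega_{D/2}$ independently and uniformly from $[-1,1]^k$.
Put $\varphi(p)=\sqrt{2/D}\,(e^{\mathrm i\ip{\omega_l}{p}})_l\in\mathbb C^{D/2}$.
The quantities $|\partial_e\varphi|^2$, $|\partial_e^2\varphi|^2$ and
$1-\frac12|\varphi(p'+p)-\varphi(p')|^2$ are the empirical means of
$\ip\omega e^2$, $\ip\omega e^4$ and $\cos\ip\omega p$. The first expectation is
$1/3$, the second is at most $1/3$, and the third is
\[
\prod_i\frac{\sin p_i}{p_i}\le\exp\bigl(-\min(1,|p|^2)/6\bigr).
\]
The three variables are bounded by $k^2$, and they are
$\mathrm{poly}(k)$-Lipschitz in $e$ or $p$. Apply Hoeffding's inequality on nets of
the unit sphere and of $6NB$. For some $D\le\mathrm{poly}(k,n)$, with positive
probability all three means are uniformly within any prescribed absolute constant
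of their expectations. This proves the derivative bounds. Taylor's theorem then
gives the separation for distances below an absolute constant, and the third mean
gives it for larger distances.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}
\begin{proof}
Here $O(\cdot)$ may depend on $\nu,\dots,\eta$, but not on $k,n,b,H$ or $\Lambda$.
Call a function \emph{tame} if it is $O(n)$ and its gradient is $O(\sqrt n)$ and
$O(1)$-Lipschitz. If $\psi_1,\dots,\psi_r$ are tame and $\Theta$ is a fixed
function with locally Lipschitz gradient, then
$n\Theta(\psi_1/n,\dots,\psi_r/n)$ is tame by the chain rule.

For fixed $b$, the functions $n|u|^2$, $n\ip{H(\bar b)}u$, $n\beta(u)$, $nW(v)$
and $n\lambda$ are tame within each phase. So are $E_b(0)$, $E_b^*$ and
$E_b(\lambda s^*)$. Indeed, $\ell$ and its first two derivatives are bounded,
distinct levels use distinct registers, and at most two weights vary at any given
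depth. Hence $Q_b$ is tame in each phase. It follows that $\nabla F_b$ is
$(\Lambda/2)$-Lipschitz on $\mathcal C$ for large $\Lambda$, that
$|\nabla_yF_b|=O(\sqrt n)$, and that $F_b\ge-O(n)$.

The function $\Upsilon=\max_b(\frac\Lambda2|\cdot|^2-F_b)$ is therefore
$(\Lambda/2)$-strongly convex on $\mathcal C$, and
\[
f_H(w)+\tfrac\Lambda2|w|^2
=\max_{w'\in\mathcal C}\{\Lambda\ip w{w'}-\Upsilon(w')\}.
\]
So $w'$ is unique and $2$-Lipschitz in $w$, and $\nabla f_H(w)=\Lambda(w'-w)$ is
$3\Lambda$-Lipschitz. The set of addresses is compact, and $F_b$ and $\nabla F_b$
are jointly continuous in $(b,w')$. By the theorems of Danskin and Carath\'eodory,
$w'$ is optimal exactly when it is the projection onto $\mathcal C$ of
$w+\Lambda^{-1}\int\nabla F_b(w')\,d\mu$ for some active $\mu$. The shift in $y$ is
$O(\sqrt n)/\Lambda\le\sqrt n/2$, so the projection has no effect. This proves
\eqref{eq:grad}.

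Finally $f_H\ge\min_bF_b\ge-O(n)$. At $w=(0,y)$, the address $b=0$ gives
$f_H(w)\le F_0(w)+|\nabla F_0(w)|^2/\Lambda=O(n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pure}}\label{app:pure}
\begin{proof}
Write $a_j=a_j(t)$. Up to a constant, $b\mapsto F_b(w')$ is
\[
U(b)=\tfrac12|m-b|^2+G(b)+q(b),\qquad
G(b)=\sum_ja_j\ell(z_j-\varphi_j(b)),
\]
where $q(b)=\eta n(M|v-b/n|^2+W(b/n))$ is convex and $C\eta$-Lipschitz.

If $|z_j|\ge2$, the derivative of every $F_b$ in the direction $z_j/|z_j|$ is at
least $1$, contradicting balance. So $|z_j|<2$, and $\ell$ is quadratic at every
argument that occurs in $G$. By \eqref{eq:proj},
\begin{equation}\label{eq:mean}
a_j\Bigl|z_j-\int\varphi_j\,d\mu\Bigr|\le\rho\qquad\text{for all }j .
\end{equation}
If $\mu$ is a point mass, then \eqref{eq:mean} and $a_j'\le3\sqrt{a_j}$ bound each
of the at most two nonzero terms of $\Phi$ by $C\sqrt\rho$. It remains to show
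that $\mu$ is a point mass.

If $t\le2$, only the first level has nonzero weight. Then
$\nabla^2G\succeq-C\nu^2I$, so $U$ is strictly convex and we are done.

Otherwise choose an integer $J\in[t-\frac32,t-\frac12]$. Then $1\le J\le2n+2$ and
$a_J'(t)\ge1/2$. Moreover $a_j\ge1/8$ for $j\le J$, and $a_j=0$ for $j>J+1$. The
assumption on $\Phi$ gives $\int|z_J-\varphi_J|\,d\mu\le\sqrt{8\delta}$. Choose
$b_0$ in the support of $\mu$ with $|z_J-\varphi_J(b_0)|\le\sqrt{8\delta}$. By
Lemma~\ref{lem:features},
\begin{equation}\label{eq:conc}
\int\min(1,\nu_J|b-b_0|)\,d\mu(b)\le C\sqrt\delta .
\end{equation}
Since $\nu_j\le2\nu_J$ for $j\le J+1$, equations \eqref{eq:mean} and
\eqref{eq:conc} give
\begin{equation}\label{eq:close}
a_j|z_j-\varphi_j(b_0)|\le C\sqrt\delta\qquad(j\le J+1).
\end{equation}
Let $b_1$ be a point of the support farthest from $b_0$, and suppose that
$r=|b_1-b_0|>0$. Both points minimize $U$.

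\emph{Case $\nu_Jr\le r_0$.} On the segment $[b_0,b_1]$ we have
$a_j|z_j-\varphi_j(b)|\le C(\sqrt\delta+r_0)$. The second derivative of $G$ along
the segment, at unit speed, is thus at least
\[
\sum_{j\le J+1}\nu_j^2\bigl(c\,a_j-C(\sqrt\delta+r_0)\bigr).
\]
This is nonnegative, because $\sum_{j\le J+1}\nu_j^2\le40\sum_ja_j\nu_j^2$. So $U$
is strictly convex on a segment joining two minimizers, a contradiction.

\emph{Case $\nu_Jr>r_0$.} Put $\xi_j=\min(1,\nu_jr)$. Let $p\ge1$ be the number of
$j\le J$ with $\xi_j=\xi_J$. The smaller values of $\xi_j$ form a geometric
sequence of ratio $2$, and $\xi_{J+1}\le2\xi_J$. Hence
$\sum_{j\le J+1}\xi_j\le5p\,\xi_J$. Expanding the squares and using
\eqref{eq:close} and $\xi_J\ge r_0$, we get
\[
G(b_1)-G(b_0)\ge\sum_{j\le J+1}\bigl(c\,a_j\xi_j^2-C\sqrt\delta\,\xi_j\bigr)
\ge p\,\xi_J\bigl(c\,\xi_J-C\sqrt\delta\bigr)\ge c\,r_0^2 .
\]
On the support of $\mu$ we have $|b-b_0|\le(r/r_0)\min(1,\nu_J|b-b_0|)$. Balance
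in $m$ says that $|m-\int b\,d\mu|\le\rho$. With \eqref{eq:conc}, this gives
$|m-b_0|\le\rho+r/4$. Therefore
\[
U(b_1)-U(b_0)\ge c\,r_0^2+\frac{r^2}4-(\rho+C\eta)r
\ge c\,r_0^2-(\rho+C\eta)^2>0,
\]
again a contradiction. Hence $r=0$.
\end{proof}

\end{document}
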